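# Straightest convergence without natural questions

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to defend Ockham's razor is to show that it keeps inquiry on the most direct route to the truth, where directness means avoiding needless reversals and cycles of opinion. Kelly, Genin, and Lin (2016) gave such a defense. Their existence theorems for optimal methods assume that the question is *natural*, a requirement that fails as soon as one asks for the rounded value of a real parameter. This paper drops that assumption. For solvable problems with a countable information basis closed under conjunction, it proves three things. (1) If the topology is metrizable, or the question is finite, then a cycle-free solution exists exactly when an Ockham solution does, namely, when every answer is locally closed. The equivalence can fail in a Hausdorff space. (2) A solution is reversal-optimal given every information state exactly when it obeys a strengthened form of patience. (3) If the topology is metrizable, a reversal-optimal solution exists exactly when the unforcible sequences of answers can be avoided on each countable compact set of worlds, or equivalently, when a certain fixed-point construction yields the empty set. Having a reversal-optimal solution is a complete analytic property even among countable metrizable problems, so no Borel condition can replace that criterion.

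## 1 Introduction

A method can converge to the true theory after favoring any theory you like along the way. So an argument from reliability to Ockham's razor must ask for more than convergence. A long line of work asks that the method also change its mind as little as possible (Putnam 1965; Schulte 1999; Kelly 2004; Luo and Schulte 2006). Kelly, Genin, and Lin (2016), henceforth KGL, sharpened the idea by attending to which opinions are reversed, and to whether a rejected opinion is taken up again. They showed that a convergent method must obey Ockham's razor if it is to avoid such cycles. They also showed, for natural problems, that it minimizes reversals if and only if it is patient.

An argument of that kind has force only when the goal is attainable. KGL construct a cycle-free solution for every natural problem, and a cycle-free, reversal-optimal solution for every problem that is natural and normal (their propositions 12 and 16). Baltag, Gierasimczuk, and Smets (2015) work with *linearly separated* questions. They show that every solvable question can be refined to one that is solvable by rational belief revision, and hence without cycles. Genin and Kelly (2019) develop the connections among simplicity, belief revision, and direct convergence. In language learning, where each answer is a single world, Kötzing and Palenta (2016) show that set-driven learners can be made never to return to an abandoned hypothesis.

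The existence results just cited restrict the question or replace it with a finer one. I ask when the question *as posed* can be answered optimally. The main results are as follows.

1. In a solvable problem that is metrizable or has finitely many answers, cycles can be avoided whenever Ockham's razor can be followed by any convergent method at all. That is a consequence of proposition 6, which also contains KGL's existence theorem for natural problems. Its hypothesis cannot be waived for even one answer (proposition 7). In metrizable problems with locally closed answers, the razor is moreover the *only* constraint that cycle avoidance places on a single conjecture (proposition 8).

2. In every solvable problem, reversal-optimality given each information state is equivalent to *full patience* (proposition 9). When information is also closed under disjunction, that goal is attainable without cycles exactly when the answers are locally closed and the problem satisfies a generalized normality condition (proposition 10). In natural problems, these results yield KGL's propositions 14 and 16.

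3. KGL characterize the single sequences of opinions that nature can force. Proposition 11 characterizes the *sets* of sequences of answers that a convergent method can avoid all at once, in every solvable metrizable problem. That determines which of those problems have optimal solutions (proposition 12). No Borel criterion could do so for reversals (proposition 13).

All proofs are collected in the appendix.

## 2 Information, questions, and solutions

Let $W$ be a nonempty set of possible worlds. An *information basis* $\mathcal I$ is a countable cover of $W$ by nonempty sets, called *information states*, that is closed under nonempty finite intersections.¹ It generates a topology, whose open sets are the verifiable propositions and whose closed sets are the refutable ones.

Write $\overline X$ for the closure of $X$, and $\operatorname{fr}X=\overline X\setminus X$ for its *frontier*. A set is *locally closed* iff it is the intersection of an open set with a closed set. Equivalently, its frontier is closed (KGL, proposition 1). A set is $F_\sigma$ iff it is a countable union of closed sets.

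A *question* $\mathcal Q$ is a countable partition of $W$ into *answers*, and $\mathfrak P=(W,\mathcal I,\mathcal Q)$ is a *problem*. Let $\mathcal Q(w)$ be the answer true in $w$, and let $\mathcal Q(E)$ be the union of the answers that meet $E$. For nonempty $S\subseteq W$, the restricted problem $\mathfrak P|_S$ is obtained by intersecting information states and answers with $S$ and discarding empty sets. I use the same name for an answer and its restriction.

A *conjecture at* $E$ is a nonempty union of answers, each of which meets $E$. A *method* $\lambda$ assigns to each information state a conjecture at that state. State $E$ is *locking* for $\lambda$ in $w$ iff $w\in E$ and $\lambda(F)=\mathcal Q(w)$ for all $F\in\mathcal I$ with $w\in F\subseteq E$. A *solution* is a method that has a locking state in every world.

**Proposition 1** (KGL, proposition 2; Baltag et al. 2015). *A problem is solvable iff each answer is a countable union of locally closed sets.*

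In particular, every answer in a solvable metrizable problem is $F_\sigma$.

## 3 Simplicity and natural problems

For KGL, answer $A$ is simpler than $H$ iff $A\subseteq\operatorname{fr}H$, so that if $A$ is true, $H$ is false but is never refuted. A problem is *homogeneous* iff the frontier of each union of answers is a union of answers. It is *natural* iff it is homogeneous and its answers are locally closed.

Without homogeneity, only part of an answer may lie in the frontier of a conjecture. So, following Genin and Kelly (2019), say that conjecture $H$ is *Ockham at* $E$ iff
$$E\cap\operatorname{fr}H=\varnothing .$$
A method is *Ockham* iff all of its conjectures are. This implies KGL's version of the razor, and agrees with it in homogeneous problems.

Homogeneity is easily lost.

**Example 1.** Let $W$ be the real polynomials on $[0,1]$, with the uniform metric, counting all constants as of degree zero. Ask for the degree of the true polynomial $p$, and for the parity of the integer part of $p(0)$. The polynomials of degree at most $d$ form a closed set, and $p\mapsto p(0)$ is continuous, so each answer is locally closed. But each of the two answers of degree $d$ meets the frontier of the other without being included in it. So the problem is not natural. For the same reason it is not linearly separated.²

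## 4 Straightest possible convergence

A *reversal sequence* is a sequence $a=(H_0,\dots,H_n)$ of nonempty unions of answers in which adjacent entries are disjoint. It is a *cycle* iff $n\ge2$ and $H_n\subseteq H_0$. Call it a *word* iff each entry is a single answer. Write $a\le b$, read "$a$ is at least as severe as $b$", iff the two have the same length and each entry of $a$ is included in the corresponding entry of $b$. The only reversal sequence at least as severe as a word is that word itself.

Method $\lambda$ *performs* $a$ along states $E_0\supseteq\dots\supseteq E_n$ iff $\lambda(E_i)=H_i$ for each $i$. It is *cycle-free* iff it performs no cycle.

Say that $\lambda$ is *no worse than* $\mu$ *in reversals* iff, for each reversal sequence $b$ that $\lambda$ performs, $\mu$ performs some $a\le b$. Comparison *in cycles* is the same, with both $a$ and $b$ required to be cycles. A solution is *reversal-optimal*, or *cycle-optimal*, iff it is no worse than every solution in the corresponding sense.

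A reversal sequence $b$ is *forcible* iff every solution performs some $a\le b$. Thus a solution is reversal-optimal iff every reversal sequence it performs is forcible. Define
$$\Phi(H_n)=H_n,\qquad \Phi(H_i,\dots,H_n)=H_i\cap\overline{\Phi(H_{i+1},\dots,H_n)} .$$

**Proposition 2** (KGL, lemma 3). *In a solvable problem, $a$ is forcible iff $\Phi(a)\neq\varnothing$.*

When there is no optimal solution, one might hope to settle for a solution than which none is strictly better. That option is never available. On the other hand, the two kinds of optimality never conflict.

**Proposition 3.** *Let $\mathfrak P$ be solvable.*

1. *For any two solutions, some solution is no worse than either, both in reversals and in cycles. Hence, in each comparison, a solution is optimal iff no solution is strictly better.*
2. *If $\mathfrak P$ has a reversal-optimal solution, then it has one that is also cycle-optimal.*

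## 5 Ockham's razor and cycles

The first part of the next proposition is the known necessity theorem (KGL, proposition 11; Genin and Kelly 2019). The other parts show that the argument from cycle-optimality applies wherever the razor is compatible with convergence.

**Proposition 4.** *Let $\mathfrak P$ be solvable.*

1. *Every cycle-free solution is Ockham.*
2. *An Ockham solution exists iff every answer is locally closed.*
3. *If every answer is locally closed, then each solution that performs a cycle is strictly worse in cycles than some Ockham solution. So the cycle-optimal solutions are then exactly the cycle-free ones.*

It remains to say when cycle-free solutions exist. An *assignment* $N$ gives each world $w$ an open neighborhood $N(w)$. The following criterion depends only on the topology and the question.

**Proposition 5.** *A problem has a cycle-free solution iff some assignment satisfies*
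$$v\in N(w)\setminus\mathcal Q(w)\ \Longrightarrow\ N(v)\cap N(w)\cap\mathcal Q(w)=\varnothing .\tag{S}$$

One would like to verify (S) from local closure alone. The obvious policy is to adopt an answer only when it is refutable, and then keep it until it is refuted. But a method sees only its current information. That information may have been reached by infinitely many routes, along which infinitely many different answers were adopted, and the method cannot keep them all and still converge.

A mild hypothesis removes the difficulty. Say that $X$ *splits* an answer iff the answer meets both $X$ and its complement. Call answer $A$ *tame* iff either $A$ is $F_\sigma$ or $\overline A$ splits only finitely many answers.

**Proposition 6.** *In a solvable problem whose answers are all tame, the following are equivalent:*

1. *there is a cycle-free solution;*
2. *there is an Ockham solution;*
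3. *every answer is locally closed.*

*In particular, they are equivalent in every solvable problem that is metrizable, or homogeneous, or has finitely many answers.*

The homogeneous case gives KGL's proposition 12. The metrizable case covers example 1, which can therefore be solved without cycles and without refining the question.

Tameness cannot be waived for even one answer, and metrizability cannot be weakened to the Hausdorff property.

**Proposition 7.** *There is a solvable Hausdorff problem, with one answer locally closed and all the others closed, that has no cycle-free solution, although each of its countable restrictions has one.*

By propositions 3 and 4, that problem has Ockham solutions, yet every solution to it can be strictly improved in cycles.

There is also a converse to the necessity theorem. Recall that a space is $T_1$ iff its singletons are closed.

**Proposition 8.** *Suppose that the topology is $T_1$ and that a cycle-free solution exists. Let $H$ be a conjecture at $E$. Then some cycle-free solution outputs $H$ at $E$ iff $H$ is Ockham at $E$.*

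So, in a metrizable problem with locally closed answers, no stronger restriction on individual conjectures follows from cycle-optimality.

## 6 Patience and reversals

Say that $\lambda$ is *patient* iff $\lambda(E)\cap E\cap\overline A\ne\varnothing$ for each state $E$ and each answer $A$ that meets $E$. In natural problems this is KGL's requirement that each live answer be matched by a conjectured answer at least as simple. There it characterizes the reversal-optimal solutions. Elsewhere it need not.

**Example 2.** Let $W=\mathbb R$, with the rational open intervals as information states. Let the answers be $A=\{0\}$, $B=(0,1]$, and the remainder $C$. Output $A$ if $0\in E$. Otherwise output $B$ if $E$ meets $B$, and $C$ if not. This is a patient, Ockham solution, and it performs $(A,B,C)$. But $\Phi(A,B,C)=\{0\}\cap\overline{\{1\}}=\varnothing$, so it is not reversal-optimal.

At $E=(-2,2)$, the method overlooks the world $1$, from which nature can force a reversal that she cannot force near $0$. The remedy is to be patient with respect to words as well as answers. Say that $\lambda$ is *fully patient* iff, for each state $E$ and word $u$,
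$$\Phi(u)\cap E\ne\varnothing\ \Longrightarrow\ \lambda(E)\cap E\cap\overline{\Phi(u)}\ne\varnothing .$$

Without homogeneity, a sequence may also be forcible only in a region that the information has already excluded. So, in the spirit of Luo and Schulte's (2006) strong mind-change optimality, call a solution *always reversal-optimal* iff its restriction to $\mathfrak P|_E$ is reversal-optimal for each $E\in\mathcal I$. Such a solution is reversal-optimal.

In natural problems neither strengthening changes anything: full patience is patience, and every reversal-optimal solution is always reversal-optimal.³ The next result therefore extends KGL's proposition 14 to all solvable problems.

**Proposition 9.** *Let $\lambda$ be a solution to any problem.*

1. *$\lambda$ is always reversal-optimal iff it is fully patient.*
2. *$\lambda$ is cycle-free and always reversal-optimal iff it is Ockham and fully patient.*

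Call a problem *normal* iff each world $w$ has an open neighborhood $G$ such that $w\in\overline{\Phi(u)}$ for every word $u$ with $\Phi(u)\cap G\ne\varnothing$. That is, each world eventually presents information after which no further true information reduces the stock of forcible words. In a natural problem, this says that each answer, together with the answers more complex than it, forms an open set. That is KGL's normality.

**Proposition 10.** *Let $\mathfrak P$ be solvable.*

1. *If $\mathfrak P$ is normal, it has an always reversal-optimal solution. If, in addition, its answers are locally closed, that solution can be taken to be cycle-free.*
2. *Conversely, if $\mathcal I$ is closed under finite unions and there is a cycle-free, always reversal-optimal solution, then $\mathfrak P$ is normal and its answers are locally closed.*
3. *If the answers are locally closed and each world has a neighborhood that meets only finitely many of them, then $\mathfrak P$ is normal.*

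Thus every finite question with locally closed answers, example 2 included, has a cycle-free, always reversal-optimal solution.

## 7 When optimal solutions exist

Return now to plain reversal-optimality. Each unforcible word is avoided by some solution. The issue is whether one solution can avoid them all, for nature may be able to force some member of a set without being able to force any particular member.

Let $\mathcal B$ be any set of words. A solution *avoids* $\mathcal B$ iff it performs no member of $\mathcal B$. A *history* is a word or the empty sequence $\varepsilon$. Call a family of closed sets $D_u$, indexed by histories, *saturated* iff:

- (D1) $D_u=W$ for each $u\in\mathcal B$;
- (D2) $A\cap D_{uA}\subseteq D_u$ whenever the concatenation $uA$ is a word.

The constant family $W$ is saturated, and so is any termwise intersection of saturated families. So there is a least saturated family. Let $\Delta(\mathcal B)$ be its term $D_\varepsilon$.

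Think of $D_u$ as the worlds near which nature can force a violation after history $u$. For a single word $b$, unwinding the definition gives $\Delta(\{b\})=\overline{\Phi(b)}$.

**Proposition 11.** *Suppose that every answer is $F_\sigma$, as in any solvable metrizable problem. For any set $\mathcal B$ of words, the following are equivalent:*

1. *some solution to $\mathfrak P$ avoids $\mathcal B$;*
2. *for each nonempty countable compact $K\subseteq W$, some solution to $\mathfrak P|_K$ avoids $\mathcal B$;*
3. *$\Delta(\mathcal B)=\varnothing$.*

The sets $D_u$ depend on the history, which a method cannot consult. The proof arranges that only finitely many histories lead to each world, so that one neighborhood is safe for all of them.⁴ The $F_\sigma$ hypothesis cannot be dropped: in the problem constructed for proposition 7, the set of words that are cycles satisfies (2) but not (1).

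**Proposition 12.** *Suppose that every answer is $F_\sigma$. Let $\mathcal U$ be the set of words that are not forcible in $\mathfrak P$, and let $\mathcal U^\circ$ be the set of cycles in $\mathcal U$. Then:*

1. *a reversal-optimal solution exists iff $\Delta(\mathcal U)=\varnothing$;*
2. *a cycle-optimal solution exists iff $\Delta(\mathcal U^\circ)=\varnothing$;*
3. *a cycle-free, reversal-optimal solution exists iff $\Delta(\mathcal U)=\varnothing$ and every answer is locally closed.*

Parts (1) and (2) apply even when cycles are unavoidable.

One might hope to replace the fixed point in part (1) with a condition as plain as local closure or normality. That is impossible. When $W$ is countable, regard its subsets as points of the Cantor space $2^W$. A subset of that space is *complete analytic* iff it is analytic and every analytic subset of Cantor space is a continuous preimage of it. Such a set is not Borel.

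**Proposition 13.** *There is a problem $\mathfrak P$, with a countable metrizable set $W$ of worlds and with locally closed answers, such that*
$$\{S\subseteq W: S\neq\varnothing\text{ and }\mathfrak P|_S\text{ has a reversal-optimal solution}\}$$
*is complete analytic.*

Over a countable set of worlds, naturalness and normality are Borel conditions on $S$, since their quantifiers range over countable sets. So no condition of that form characterizes the problems that have reversal-optimal solutions. By contrast, every problem $\mathfrak P|_S$ in proposition 13 has a cycle-free solution, by proposition 6.

## 8 Conclusion

The defense of Ockham's razor by direct convergence does not depend on homogeneity. In metrizable problems, cycle-free convergence is attainable whenever the razor is compatible with convergence, and the conjectures it permits are then exactly the Ockham ones. The defense of patience extends to all solvable problems, provided that patience is applied to words and optimality is assessed at each information state. The two goals differ sharply in how hard it is to tell whether they can be met. In solvable metrizable problems, the possibility of avoiding cycles can be checked one answer at a time, whereas the existence of a reversal-optimal solution has no Borel test.

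The methods considered here are deterministic and need not be computable, and the information is propositional. No claim is made about statistical data.

## Notes

1. Closure under conjunction is used in lemma 1. I do not claim the results for arbitrary topological bases. Where an example specifies only a second countable topology, take any countable basis of nonempty sets and close it under nonempty finite intersections.

2. A question is linearly separated iff its answers can be totally ordered so that each is disjoint from the closure of the union of its predecessors (Baltag et al. 2015). The complements of those closures form an assignment satisfying (S), so proposition 5 covers such questions.

3. Under homogeneity, induction shows that $\Phi(H_0,\dots,H_n)$ is a union of answers included in $H_0$. So, for a word $u$, $\Phi(u)$ is empty or is the first entry of $u$. And if $H_0$ is a conjecture at $E$, then $\Phi(H_0,\dots,H_n)$ meets $E$ whenever it is nonempty.

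4. Dorais and Mummert (2010) also intersect over finitely many possible pasts, to obtain stationary strategies in Choquet games. Their strategies may consult the opponent's last open set, whereas an assignment depends on the world alone. Transfinite topological constructions were applied to counting mind changes by Luo and Schulte (2006). Assignments are known in topology as open neighbornets (Junnila 1978).

## Proofs and Lemmas

Call assignment $N$ *separating* iff $v\in N(w)$ and $w\in N(v)$ together imply $\mathcal Q(v)=\mathcal Q(w)$.

An *$N$-chain* is a sequence of worlds $w_0,\dots,w_n$ such that $w_j\in N(w_i)$ whenever $i<j$, and adjacent worlds lie in different answers. Its word is $(\mathcal Q(w_0),\dots,\mathcal Q(w_n))$. Let $L(N)$ be the set of words of $N$-chains.

Say that $N'$ *shrinks* $N$ iff $N'(w)\subseteq N(w)$ for all $w$. In that case $L(N')\subseteq L(N)$, and $N'$ is separating if $N$ is.

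For each solution $\lambda$, fix a locking state $N_\lambda(w)$ in each world $w$. For each separating $N$, define
$$\lambda_N(E)=\begin{cases}\mathcal Q(w)&\text{if }w\in E\subseteq N(w)\text{ for some }w;\\ \mathcal Q(E)&\text{otherwise.}\end{cases}$$

**Lemma 1.**

- (a) *If $\lambda$ is a solution, then $N_\lambda$ is separating and $\lambda$ performs every word in $L(N_\lambda)$.*
- (b) *If $N$ is separating, then $\lambda_N$ is a solution. For each reversal sequence $b$ that $\lambda_N$ performs, some $u\in L(N)$ has $u\le b$. If $b$ is a word or a cycle, then $b\in L(N)$.*
- (c) *If $N$ shrinks $N_\lambda$, then $\lambda_N$ is no worse than $\lambda$, both in reversals and in cycles.*

**Proof (lemma 1).** (a) Suppose that $v\in N_\lambda(w)$ and $w\in N_\lambda(v)$. The state $F=N_\lambda(v)\cap N_\lambda(w)$ contains both worlds, so $\mathcal Q(v)=\lambda(F)=\mathcal Q(w)$. Given an $N_\lambda$-chain, put $E_j=\bigcap_{i\le j}N_\lambda(w_i)$. These states decrease, and $w_j\in E_j\subseteq N_\lambda(w_j)$. So $\lambda(E_j)=\mathcal Q(w_j)$.

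(b) If $v$ and $w$ both witness the first clause at $E$, then $v\in N(w)$ and $w\in N(v)$. So $\lambda_N$ is well defined. Any state $E$ with $w\in E\subseteq N(w)$ is locking in $w$, so $\lambda_N$ is a solution.

Let $\lambda_N$ perform $b=(H_0,\dots,H_n)$ along $E_0\supseteq\dots\supseteq E_n$. For $i<n$, the nonempty set $H_{i+1}$ is included in $\mathcal Q(E_i)$ and is disjoint from $H_i$. So $H_i\ne\mathcal Q(E_i)$. Hence there is $w_i\in E_i\subseteq N(w_i)$ with $H_i=\mathcal Q(w_i)$. Choose any $w_n\in H_n\cap E_n$. For $i<j$ we have $w_j\in E_i\subseteq N(w_i)$, so these worlds form an $N$-chain. Its word $u$ satisfies $u\le b$ and agrees with $b$ except perhaps in the last entry. If $b$ is a word, then $u=b$. If $b$ is a cycle, then $H_n$ is included in the answer $H_0$, so $b$ is a word.

(c) Combine (a) and (b) with $L(N)\subseteq L(N_\lambda)$. ∎

**Proof (proposition 2).** A proof is included to match the present conventions. Let $a=(H_0,\dots,H_n)$, and write $\Phi_i=\Phi(H_i,\dots,H_n)$. Let $\lambda$ be any solution.

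Suppose that $w_0\in\Phi_0$. Suppose that an $N_\lambda$-chain $w_0,\dots,w_i$ has been chosen, with $i<n$ and $w_j\in\Phi_j$ for each $j\le i$. The open set $\bigcap_{j\le i}N_\lambda(w_j)$ contains $w_i\in\overline{\Phi_{i+1}}$, so it contains some $w_{i+1}\in\Phi_{i+1}$. The completed chain has a word $u\le a$, and $\lambda$ performs $u$ by lemma 1(a).

Suppose instead that $\Phi_0=\varnothing$. Obtain $N(w)$ from $N_\lambda(w)$ by removing each $\overline{\Phi_i}$ that does not contain $w$. Suppose that some $N$-chain has $w_i\in H_i$ for all $i\le n$. Then $w_n\in\Phi_n$. If $w_{i+1}\in\Phi_{i+1}$, then $N(w_i)$ meets $\overline{\Phi_{i+1}}$, so $w_i\in\overline{\Phi_{i+1}}$, and so $w_i\in\Phi_i$. Thus $w_0\in\Phi_0$, a contradiction. By lemma 1(b), $\lambda_N$ performs no sequence $\le a$. ∎

**Proof (proposition 3).** (1) Given solutions $\lambda$ and $\mu$, let $N(w)=N_\lambda(w)\cap N_\mu(w)$. By lemma 1(c), $\lambda_N$ is no worse than either. If no solution is strictly better than $\lambda$, then $\lambda$ is no worse than $\lambda_N$, and hence, by transitivity, no worse than $\mu$. So $\lambda$ is optimal. The converse is immediate.

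(2) Let $\lambda$ be reversal-optimal, and let $N=N_\lambda$. By lemma 1(c), $\lambda_N$ is reversal-optimal. By lemma 1(b), each cycle it performs is a word. That word is forcible, so every solution performs it. Hence $\lambda_N$ is cycle-optimal. ∎

**Proof (proposition 4).** (1) Let $\lambda$ be a solution, let $H=\lambda(E)$, and suppose that $w\in E\cap\operatorname{fr}H$. The state $E_1=E\cap N_\lambda(w)$ contains some $v\in H$. Along $E$, $E_1$, $E_1\cap N_\lambda(v)$, the method performs the cycle $(H,\mathcal Q(w),\mathcal Q(v))$.

(2) Let $\lambda$ be an Ockham solution, and let $A$ be an answer. For $w\in A$ we have $\lambda(N_\lambda(w))=A$, so $N_\lambda(w)$ misses $\operatorname{fr}A$. Hence $A=\overline A\cap\bigcup_{w\in A}N_\lambda(w)$ is locally closed.

Conversely, let the answers be locally closed, and let $\lambda$ be a solution. Then $N(w)=N_\lambda(w)\setminus\operatorname{fr}\mathcal Q(w)$ is a separating assignment. If $N'$ shrinks $N$, then $\lambda_{N'}$ is Ockham. In the first clause of its definition, $E$ misses $\operatorname{fr}\mathcal Q(w)$. In the second, the conjecture includes $E$.

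(3) Let solution $\lambda$ perform a cycle $(H_0,\dots,H_n)$ along $E_0\supseteq\dots\supseteq E_n$. Choose $v\in H_n\cap E_n$, and let $A=\mathcal Q(v)$. Replacing $E_n$ by $E_n\cap N_\lambda(v)$ shows that $\lambda$ performs a cycle $c$ that ends in $A$.

Take $N$ as in (2), and obtain $N'(w)$ from $N(w)$ by removing $\overline A$ whenever $w\notin\overline A$. Then $\lambda_{N'}$ is Ockham and is no worse than $\lambda$ in cycles. If an $N'$-chain starts with $w_0\in A$, then $w_1$ lies neither in $A$ nor in $\operatorname{fr}A$. So $N'(w_1)$ misses $A$, and the chain never returns to $A$. By lemma 1(b), $\lambda_{N'}$ performs no cycle that ends in $A$, and hence no cycle $\le c$. So it is strictly better than $\lambda$. Finally, a cycle-free solution is vacuously cycle-optimal. ∎

**Proof (proposition 5).** Let $\lambda$ be a solution. A failure of (S) for $N_\lambda$ gives an $N_\lambda$-chain $w,v,z$ with $z\in\mathcal Q(w)$, so $\lambda$ performs a cycle, by lemma 1(a).

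Conversely, let $N$ satisfy (S). If $v\in N(w)\setminus\mathcal Q(w)$, then $w\notin N(v)$, so $N$ is separating. In an $N$-chain with $n\ge2$, we have $w_n\in N(w_1)\cap N(w_0)$, so $w_n\notin\mathcal Q(w_0)$. By lemma 1(b), $\lambda_N$ is a cycle-free solution. ∎

**Proof (proposition 6).** Proposition 4 gives (1)⇒(2)⇒(3). Assume (3). List the answers, without repetition, as $A_0,A_1,\dots$. Let $J$ be the set of $m$ such that $A_m$ is $F_\sigma$. For $m\in J$, write $A_m$ as the union of closed sets $F_{m,0}\subseteq F_{m,1}\subseteq\cdots$. By tameness, we can choose for each $w\in A_m$ an integer $r(w)\ge m$ such that:

- if $m\in J$, then $w\in F_{m,r(w)}$;
- if $m\notin J$, then $\overline{A_m}$ splits no $A_n$ with $n>r(w)$.

For $w\in A_n$, obtain $N(w)$ from $W$ by removing:

- (α) $\operatorname{fr}A_n$;
- (β) each $\overline{A_j}$ such that $j\le r(w)$ and $w\notin\overline{A_j}$;
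- (γ) each $F_{m,n}$ such that $m\in J$ and $m<n$.

These are finitely many closed sets, and none contains $w$. So $N$ is an assignment.

Let $w\in A_n$ and $v\in N(w)\cap A_m$, with $m\ne n$. For (S), it suffices to show that $N(v)$ misses $A_n$. By (α) for $w$, we have $v\notin\overline{A_n}$. So, if $n\le r(v)$, we are done by (β) for $v$.

Suppose that $n>r(v)$. Then $m<n\le r(w)$. If $m\in J$, then $v\in F_{m,r(v)}\subseteq F_{m,n}$, contrary to (γ) for $w$. So $m\notin J$, and $\overline{A_m}$ does not split $A_n$. Since $N(w)$ meets $A_m$, clause (β) for $w$ gives $w\in\overline{A_m}$. Therefore $A_n\subseteq\operatorname{fr}A_m$, and $N(v)$ misses $A_n$ by (α) for $v$. Proposition 5 now gives (1).

As for the special cases, in a solvable metrizable problem each answer is $F_\sigma$. In a homogeneous problem, the closure of an answer splits no answer. In a finite question, there are only finitely many answers to split. ∎

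**Proof (proposition 7).** Let $Y$ be the set of infinite subsets of $\mathbb N$, as a subspace of Cantor space. Let $Z=Y\times(\mathbb N\cup\{\infty\})$, where the second factor is a convergent sequence with limit $\infty$. Define the clopen sets
$$V(n,l)=\{y\in Y: n\in y\text{ and }y\cap\{n+1,\dots,n+l\}=\varnothing\}.$$
For fixed $n$ they decrease in $l$. Their intersection is empty, because each $y$ is infinite. If $n<m\le n+l$, then $V(n,l)$ and $V(m,l)$ are disjoint.

Let $W$ consist of $Z$ and new points $x_0,x_1,\dots$. Take as a basis the open subsets of $Z$, together with the sets
$$G(n,l)=\{x_n\}\cup\big(V(n,l)\times\{k\in\mathbb N\cup\{\infty\}: k=n\text{ or }k\ge l\}\big).$$
The topology is second countable, and each $G(n,l)\cap Z$ is clopen in $Z$.

The space is Hausdorff. Points of $Z$ are separated within $Z$. A point of $Z$ lies outside $G(n,l)$ for large $l$, and then $Z\setminus G(n,l)$ and $G(n,l)$ separate it from $x_n$. For $n\ne m$, the sets $G(n,l)$ and $G(m,l)$ are disjoint for large $l$.

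Let the answers be $B=Y\times\{\infty\}$ and the sets $A_n=\{x_n\}\cup(Y\times\{n\})$. Answer $B$ is closed in the open set $Z$, so it is locally closed. Each $A_n$ is closed, since $Y\times\{n\}$ is closed in $Z$, and $G(m,l)$ misses $A_n$ when $m\ne n$ and $l>n$. By proposition 1, the problem is solvable.

Let $\lambda$ be a solution, and let $N=N_\lambda$. For each $n$, choose $l_n$ with $G(n,l_n)\subseteq N(x_n)$. Choose $y=\{n_0<n_1<\cdots\}$ with $n_{i+1}>n_i+l_{n_i}$ for all $i$. For each $n\in y$ we have $y\in V(n,l_n)$, so both $(y,\infty)$ and $(y,n)$ lie in $N(x_n)$. For sufficiently large $n\in y$, the point $(y,n)$ also lies in $N((y,\infty))$. Then
$$x_n,\quad (y,\infty),\quad (y,n)$$
is an $N$-chain, so $\lambda$ performs the cycle $(A_n,B,A_n)$.

In a countable restriction, the answers are locally closed. They are also $F_\sigma$, since singletons are closed. So propositions 1 and 6 give a cycle-free solution. ∎

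**Proof (proposition 8).** Necessity is proposition 4(1). Suppose that $H$ is Ockham at $E$, so that $E\setminus H$ is open. Let $N$ satisfy (S). If $H$ is a single answer, let $Z$ consist of one world in $H\cap E$. Otherwise, let $Z$ consist of two worlds in $H\cap E$ that lie in different answers.

Obtain $N'(w)$ from $N(w)$ by removing the closed set $Z\setminus\{w\}$ and, if $w\in E\setminus H$, intersecting with $E\setminus H$. Then $N'$ is an assignment satisfying (S), so $\lambda_{N'}$ is a cycle-free solution, by the proof of proposition 5. By the choice of $Z$,
$$E\subseteq N'(w)\ \Longrightarrow\ H=\mathcal Q(w).\tag{1}$$

Let $\lambda(E)=H$, and let $\lambda$ agree with $\lambda_{N'}$ elsewhere. By (1), we still have $\lambda(F)=\mathcal Q(w)$ whenever $w\in F\subseteq N'(w)$. So $\lambda$ is a solution. Again by (1), at each $F\supseteq E$ the output is $H$ or $\mathcal Q(F)$, and so includes $H$.

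Suppose that $\lambda$ performs a cycle along $E_0\supseteq\dots\supseteq E_n$. Some $E_i$ must be $E$. If $i>0$, then $\lambda(E_{i-1})\supseteq H=\lambda(E_i)$, which is impossible. So $E_0=E$, and $\lambda(E_1)=\lambda_{N'}(E_1)$ is disjoint from $H$.

If that output comes from the second clause, it includes $E_1$. If it comes from the first, its witness $w$ lies in $E\setminus H$, so $E_1\subseteq N'(w)\subseteq E\setminus H$. Either way, $E_1$ misses $H$. But $\lambda(E_n)$ meets $E_n\subseteq E_1$ and is included in $H$, a contradiction. ∎

**Proof (proposition 9).** The information states of $\mathfrak P|_E$ are the members of $\mathcal I$ included in $E$, and $\lambda$ restricts to a solution of that problem. Since $E$ is open, $\Phi(a)$ computed in $E$ is $\Phi(a)\cap E$. So, by proposition 2, $\lambda$ is always reversal-optimal iff

(∗) whenever $\lambda$ performs a reversal sequence $a$ along $E_0\supseteq\dots\supseteq E_n$, the set $\Phi(a)$ meets $E_0$.

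In particular, such a solution is reversal-optimal.

(1) Let $\lambda$ be fully patient, and let it perform $a=(H_0,\dots,H_n)$ along $E_0\supseteq\dots\supseteq E_n$. By downward induction we find words $u_i\le(H_i,\dots,H_n)$ such that $\Phi(u_i)$ meets $E_i$. For $u_n$, take any answer included in $H_n$. Given $u_{i+1}$, the set $\Phi(u_{i+1})$ meets $E_i$, so full patience supplies $w\in H_i\cap E_i\cap\overline{\Phi(u_{i+1})}$. Let $u_i$ be $\mathcal Q(w)$ followed by $u_{i+1}$. Then $w\in\Phi(u_i)\cap E_i$. Since $\Phi(u_0)\subseteq\Phi(a)$, we obtain (∗).

Conversely, assume (∗). Let $u$ be a word such that $\Phi(u)$ meets $E$, and let $H=\lambda(E)$. If the first entry of $u$ is included in $H$, then $\Phi(u)\cap E\subseteq H$, and we are done. Otherwise that entry is disjoint from $H$. By proposition 2 in $\mathfrak P|_E$, $\lambda$ performs $u$ along states included in $E$. So, starting at $E$, it performs $H$ followed by $u$. By (∗), $H\cap\overline{\Phi(u)}$ meets $E$.

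(2) By (1) and proposition 4(1), it remains to show that a fully patient Ockham solution is cycle-free. Suppose that it performs a cycle $(H_0,\dots,H_n)$ along $E_0\supseteq\dots\supseteq E_n$. Let $A\subseteq H_n$ be an answer. Then $A$ meets $E_1$, so patience supplies $w\in H_1\cap E_1\cap\overline A$. Since $A\subseteq H_0$ and $H_1$ misses $H_0$, we have $w\in E_0\cap\operatorname{fr}H_0$. That violates Ockham's razor. ∎

**Proof (proposition 10).** (1) Let $G_w$ witness normality at $w$. Let $\lambda$ be a solution, and let $N$ be any assignment with $N(w)\subseteq N_\lambda(w)\cap G_w$ for all $w$. Suppose that $u$ is a word and $\Phi(u)$ meets $E$. If $\lambda_N(E)$ comes from the second clause, it includes $\Phi(u)\cap E$. If it comes from the first, with witness $w$, then $E\subseteq G_w$, so $w\in\lambda_N(E)\cap E\cap\overline{\Phi(u)}$. Hence $\lambda_N$ is fully patient.

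If the answers are locally closed, choose $N(w)$ to miss $\operatorname{fr}\mathcal Q(w)$ as well. Then $\lambda_N$ is Ockham, as in the proof of proposition 4(2). Both claims now follow from proposition 9.

(2) Let $\lambda$ be the given solution. It is fully patient, by proposition 9, and the answers are locally closed, by proposition 4. Fix $w$, and put $A=\mathcal Q(w)$ and $G=N_\lambda(w)$. Suppose that $G$ does not witness normality at $w$. Take a shortest word $u$ such that $\Phi(u)$ meets $G$ and $w\notin\overline{\Phi(u)}$. Let $B$ be its first entry.

We claim that $B\ne A$. Certainly $u\ne(A)$. If $u$ is $A$ followed by a word $u'$, then $\Phi(u')$ meets the open set $G$. By minimality, $w\in A\cap\overline{\Phi(u')}=\Phi(u)$, a contradiction. This proves the claim.

Choose $v\in\Phi(u)\cap G$. Since $\operatorname{fr}B$ is closed, there are states $F_0,F_1$ with
$$w\in F_0\subseteq G\setminus\overline{\Phi(u)},\qquad v\in F_1\subseteq G\setminus\operatorname{fr}B .$$
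Then $E=F_0\cup F_1$ is a state with $w\in E\subseteq G$, so $\lambda(E)=A$. The set $A\cap\overline{\Phi(u)}$ misses $F_0$. It is included in $\operatorname{fr}B$, so it also misses $F_1$. Since $\Phi(u)$ meets $E$, this contradicts full patience.

(3) First, a word $u=(A_0,\dots,A_n)$ with a repeated entry has $\Phi(u)=\varnothing$. For suppose that $A_i=A_j$ with $i<j$. Then
$$\Phi(A_{i+1},\dots,A_n)\subseteq A_{i+1}\cap\overline{A_j}\subseteq\operatorname{fr}A_i .$$
The last set is closed and misses $A_i$. So $\Phi(A_i,\dots,A_n)$ is empty, and hence so is $\Phi(u)$.

Now let $G$ be an open neighborhood of $w$ that meets finitely many answers. If $\Phi(u)$ meets $G$, then, by induction along $u$, every entry of $u$ meets $G$. Since no entry repeats, there are only finitely many such words. Remove from $G$ those of the corresponding sets $\overline{\Phi(u)}$ that do not contain $w$. What remains witnesses normality at $w$. ∎

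For the next lemma, fix $\mathcal B$. For nonempty $S\subseteq W$, let $(D^S_u)$ be the least saturated family computed in the subspace $S$, still indexed by the histories of $\mathfrak P$.

**Lemma 2.**

- (a) *If $S'\subseteq S$, then $D_u^{S'}\subseteq D_u^S$ for each $u$.*
- (b) *If some solution to $\mathfrak P|_S$ avoids $\mathcal B$, then $D^S_\varepsilon=\varnothing$.*

**Proof (lemma 2).** (a) The family $(D^S_u\cap S')$ is saturated in $S'$.

(b) Work in $S$. Let $\lambda$ be the solution, and let $N=N_\lambda$. Put $O_\varepsilon=S$. For a word $u$, let $O_u$ be the union of the open sets $N(w_0)\cap\dots\cap N(w_n)$, over all $N$-chains with word $u$.

If $u\in\mathcal B$, then $O_u=\varnothing$, by lemma 1(a). If $uA$ is a word and $w\in A\cap O_u$, then appending $w$ to a witnessing chain shows that $w\in O_{uA}$. (For $u=\varepsilon$, use the one-term chain $w$.) So the family $(S\setminus O_u)$ is saturated, and its term at $\varepsilon$ is empty. ∎

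**Proof (proposition 11).** Write $D_u$ for $D^W_u$.

(1)⇒(2). Let solution $\lambda$ avoid $\mathcal B$. Then $N(w)=N_\lambda(w)\cap K$ is a separating assignment for $\mathfrak P|_K$, and $L(N)\subseteq L(N_\lambda)$. By lemma 1, $\lambda_N$ solves $\mathfrak P|_K$ and avoids $\mathcal B$.

(2)⇒(3). Let $C_u$ be the set of worlds $w$ such that each open neighborhood of $w$ includes a countable compact $K$ with $w\in D^K_u$. We show that $(C_u)$ is saturated. For (D1), take $K=\{w\}$. Condition (D2) follows from (D2) in each $K$.

To see that $C_u$ is closed, let $w\in\overline{C_u}$, and let $G$ be an open neighborhood of $w$. Choose an open neighborhood base $G_0\supseteq G_1\supseteq\cdots$ at $w$, with $G_0\subseteq G$. For each $k$, choose $w_k\in G_k\cap C_u$ and a countable compact $K_k\subseteq G_k$ with $w_k\in D_u^{K_k}$. Put
$$K=\{w\}\cup\bigcup_kK_k\subseteq G .$$
This set is countable. It is compact, because each neighborhood of $w$ includes all but finitely many of the $K_k$. By lemma 2(a), each $w_k$ lies in $D^K_u$. That set is closed in $K$, and $w_k\to w$, so $w\in D_u^K$. Thus $w\in C_u$.

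It follows that $D_\varepsilon\subseteq C_\varepsilon$. By (2) and lemma 2(b), $C_\varepsilon$ is empty.

(3)⇒(1). Since the answers are $F_\sigma$, there are closed sets $F_0,F_1,\dots$ covering $W$, with each $F_k$ included in some answer $B_k$. Let $k(w)$ be the least $k$ such that $w\in F_k$. Define
$$N_0(w)=W\setminus\bigcup_{j<k(w)}F_j=\{v:k(v)\ge k(w)\}.$$
Worlds with the same index lie in the same answer. So $N_0$ is separating, and the index strictly increases along each $N_0$-chain. Hence the word of any $N_0$-chain ending at $w$ belongs to the finite set $P(w)$ of words that are subsequences of $(B_0,\dots,B_{k(w)})$. Define
$$N(w)=N_0(w)\setminus\bigcup\{D_u:u\in P(w)\text{ and }w\notin D_u\}.$$
The union is finite, so $N$ is an assignment. It shrinks $N_0$, so it is separating.

Let $w_0,\dots,w_n$ be an $N$-chain. Let $u_i$ be the word of $w_0,\dots,w_i$, and let $u_{-1}=\varepsilon$. We show by induction that $N(w_i)$ misses $D_{u_i}$. First, $w_i\notin D_{u_{i-1}}$. For $i=0$ this is (3), and for $i>0$ it follows from $w_i\in N(w_{i-1})$ and the induction hypothesis. By (D2), $w_i\notin D_{u_i}$. Since $u_i\in P(w_i)$, the set $D_{u_i}$ was removed in forming $N(w_i)$, as required.

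In particular, $D_{u_n}\ne W$, so $u_n\notin\mathcal B$, by (D1). Thus $L(N)$ misses $\mathcal B$. By lemma 1(b), $\lambda_N$ is a solution that avoids $\mathcal B$. ∎

**Proof (proposition 12).** The problem is solvable, by proposition 1. By the definitions, a reversal-optimal solution avoids $\mathcal U$, and a cycle-optimal solution avoids $\mathcal U^\circ$.

Conversely, let $\lambda$ be a solution, let $N=N_\lambda$, and apply lemma 1. If $\lambda$ avoids $\mathcal U$, then all words in $L(N)$ are forcible. So every reversal sequence performed by $\lambda_N$ is forcible, and $\lambda_N$ is reversal-optimal. If $\lambda$ avoids $\mathcal U^\circ$, then every cycle performed by $\lambda_N$ is a forcible word, which every solution performs. So $\lambda_N$ is cycle-optimal.

Parts (1) and (2) now follow from proposition 11. Part (3) follows from part (1), proposition 3(2), and proposition 4. ∎

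**Proof (proposition 13).** We use the fact that the trees on $\mathbb N$ that have an infinite branch form a complete analytic set (Kechris 1995, theorem 27.1). For finite sequences, write $|s|$ for the length of $s$, and $s\sqsubset t$ when $t$ properly extends $s$. Positions are numbered from $0$.

*The problem.* Give $X=\mathbb N^{<\mathbb N}$ the topology in which the sets
$$U(s,k)=\{s\}\cup\{t:s\sqsubset t\text{ and }t(|s|)\ge k\}$$
form a neighborhood base at $s$. These sets are clopen, and $\bigcap_kU(s,k)=\{s\}$. So $X$ is regular, $T_1$, and second countable, and hence metrizable.

Let $X_n$ be the subspace of sequences of length at most $n$, and call the set of those of length $i$ its *level* $i$. The closure of level $i$ is the union of the levels $j\le i$. So each level is locally closed.

A *tag* is a pair $p=((s_0,\dots,s_n),t)$ such that $n\ge1$, $s_0\sqsubset\dots\sqsubset s_n$, $|t|=|s_n|$, and
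$$t(|s_i|)\le s_n(|s_i|)\quad\text{for all }i<n .$$
For each such tag, let $X_p$ be a copy of $X_n$. Let $W$ be the topological sum of $X$ and all the $X_p$. It is countable and metrizable.

For $s\in X$, let answer $A_s$ consist of the point $s$ of $X$, together with level $i$ of $X_p$ for each tag $p$ and index $i$ such that $s_i=s$. These sets partition $W$. Each is locally closed in every summand, and therefore in $W$.

*The set is analytic.* By lemma 1 and proposition 2, $\mathfrak P|_S$ has a reversal-optimal solution iff there is a function $M:W\to\mathcal I$ such that:

- $N(w)=M(w)\cap S$, for $w\in S$, is a separating assignment on $S$; and
- each $u\in L(N)$ has $\Phi(u)\ne\varnothing$, as computed in $S$.

For fixed $w$ and $u$, the statement that $w\in\Phi(u)$ in $S$ is Borel in $S$, by induction on the length of $u$. All remaining quantifiers in the two conditions range over countable sets. So the conditions are Borel in $(S,M)\in 2^W\times\mathcal I^W$, with $\mathcal I$ discrete, and the projection to $2^W$ is analytic.

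*The reduction.* For a tree $T$, let $W_T$ be the union of $X$ and those $X_p$ whose tag has $t\in T$. The map $T\mapsto W_T$ is continuous. It suffices to show that $\mathfrak P|_{W_T}$ has a reversal-optimal solution iff $T$ has an infinite branch.

Identify a word $(A_{s_0},\dots,A_{s_n})$ with $(s_0,\dots,s_n)$. Words of length one are forcible. For longer words, compute $\Phi$ in each summand. In $X$ it is empty, since the answers there are closed singletons. In $X_p$ it is nonempty exactly for the subsequences of the first component of $p$. Each such subsequence of length at least two, paired with the initial segment of $t$ of the appropriate length, is again a tag. Since $T$ is closed under initial segments, proposition 2 gives:

(†) a word $u$ of length at least two is forcible in $\mathfrak P|_{W_T}$ iff $(u,t)$ is a tag for some $t\in T$.

Suppose that $f$ is an infinite branch of $T$. On $X$, put $N(s)=U(s,f(|s|))$. On each $X_p$, let $N(s)$ consist of $s$ and its extensions in that copy. This assignment is separating, and each $N$-chain is a $\sqsubset$-increasing sequence within one summand.

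The word of a chain in $X_p$ is a subsequence of the first component of $p$, so it is forcible. A chain $s_0,\dots,s_n$ in $X$, with $n\ge1$, has $s_n(|s_i|)\ge f(|s_i|)$ for all $i<n$. So it forms a tag with $f{\restriction}|s_n|\in T$, and its word is forcible by (†). By lemma 1(b), $\lambda_N$ is reversal-optimal.

Conversely, let $\lambda$ be a reversal-optimal solution to $\mathfrak P|_{W_T}$. For each $s\in X$, choose $k(s)$ with $U(s,k(s))\subseteq N_\lambda(s)$. Define $g:\mathbb N\to\mathbb N$ recursively by $g(i)=k(g{\restriction}i)$. For each $n\ge1$, the sequence $g{\restriction}0,\dots,g{\restriction}n$ is an $N_\lambda$-chain. So $\lambda$ performs its word, which must therefore be forcible. By (†), there is $t\in T$ of length $n$ with $t(i)\le g(i)$ for all $i<n$.

Thus the members of $T$ that are pointwise bounded by $g$ form an infinite, finitely branching tree. By König's lemma, $T$ has an infinite branch. ∎
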